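# Lower Bounds for Submodular Extensions with Application to Learning Assignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** What revenue should we ascribe to a page that shows two ads in the same slot? Can such impossible pages be given values that let a general-purpose submodular algorithm run unchanged? Golovin, Krause and Streeter raised this question, and we show that the trivial answer is essentially the best one. With $K$ positions and $m$ items per position, averaging over $m$ fixed assignments gives a monotone submodular function on all sets that distorts feasible values by a factor of $m$. We prove that any method making $Q$ feasible queries has distortion $(1-o(1))m$ once $K\gg m^2\log(QK)$, even when an exact extension exists. In the same regime, a no-$(1-1/e)$-regret guarantee for the substitute functions certifies only a $\Theta(1/m)$ fraction of the true optimum. Finally, we construct a utility that is a matroid rank function within every assignment, yet differs from every monotone submodular function by a factor of $\Omega(K^{1/7}/\log K)$. Thus monotone $k$-submodular functions can be polynomially far from monotone submodular ones.

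## 1 Introduction

Suppose a search engine must fill $K$ slots with ads, and that its revenue has diminishing returns. It can measure the revenue of any page it can display. General algorithms for submodular maximization ask for more. Continuous greedy (Calinescu et al., 2011), for example, evaluates random sets that may put several ads in one slot.

Golovin, Krause and Streeter (2014, §5) identify this obstacle, and report that they know no way of supplying the missing values that yields a useful guarantee. Their algorithms TabularGreedy and TGonline avoid infeasible sets, while their online continuous greedy algorithm assumes that such sets can be evaluated. Later algorithms have also been designed one at a time to stay feasible. It would be simpler to fill in the missing values once, with a monotone submodular *surrogate*, and then apply any existing algorithm together with its analysis.

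We determine how much this approach must lose. Our contributions are:

*i)* a lower bound on the distortion of surrogates computed from feasible queries, which matches a trivial construction up to a factor $1+o(1)$ when there are enough positions;

*ii)* a bound of the same order on the guarantee that a surrogate can transfer in the no-regret model, which does not assume that the surrogate approximates the utility;

*iii)* a utility with diminishing returns on all feasible assignments for which no good surrogate exists, however it is computed.

We define the problem in §2 and prove the three results in §3, §4 and §5. We discuss related work in §6 and conclude in §7.

## 2 The extension problem

There are $K$ positions with disjoint item sets $P_1,\dots,P_K$, each of size $m\ge2$. Let $\mathcal V$ be their union and let $n=mK$. A set is *feasible* if it has at most one item in each position, and is a *full assignment* if it has exactly one. We write $\mathcal P$ for the family of feasible sets. Utilities satisfy $f(\emptyset)=0$, and $f^*=\max_{S\in\mathcal P}f(S)$. A *query* evaluates $f$ on a feasible set.

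Write $g(B\mid S)=g(B\cup S)-g(S)$. For monotone submodular $g$, this quantity is nonincreasing in $S$, and

$$g(B\mid S)\le\sum_i g(B_i\mid S)\qquad\text{whenever } B\subseteq\bigcup_iB_i. \tag{1}$$

A *surrogate* is a monotone submodular function $g:2^{\mathcal V}\to\mathbb R_{\ge0}$. It has *distortion* at most $\alpha$ for $f$ if

$$f(S)/\alpha\le g(S)\le f(S)\qquad\text{for all }S\in\mathcal P.$$

**The Offline Problem.** A *responder* is a randomized algorithm that receives arbitrary subsets of $\mathcal V$, called *questions*. It answers each with a number before seeing the next. It has unlimited memory and computation, and makes at most $Q\ge1$ queries in total. It *succeeds with distortion $\alpha$ and tolerance $\eta$* if some surrogate of distortion at most $\alpha$ is within $\eta$ of all its answers. The responder therefore need not choose its surrogate in advance, and may estimate values by sampling.

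**The Online Problem.** Utilities $f_1,\dots,f_T$ arrive one at a time, and we wish to hand a surrogate for each to an online algorithm. A *rule of cost $Q$* is a randomized algorithm that, given $S\subseteq\mathcal V$, makes at most $Q$ queries to $f$ and outputs a number. Let $g_f(S)$ be its expected output. For every monotone submodular $f$ we require that:

- $g_f$ is a surrogate;
- every output has absolute value at most $Qf^*$, and $g_f(\mathcal V)\ge f^*/Q$.

The second condition only fixes the scale. We assume no other relation between $g_f$ and $f$.

**Locally Submodular Utilities.** A function on $\mathcal P$ is *locally submodular* if it is monotone and submodular on the subsets of every full assignment. These are exactly the monotone $k$-submodular functions with $k=m$ (Ward and Živný, 2016). They always have surrogates of finite distortion.

**Proposition 1.** *Every locally submodular $f$ has a surrogate of distortion at most $m$, computed by a deterministic rule of cost $m$. It also has a surrogate of distortion at most $K$.*

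*Proof.* Split $\mathcal V$ into full assignments $\sigma_1,\dots,\sigma_m$. The two surrogates are

$$\frac1m\sum_{a=1}^m f(S\cap\sigma_a)\qquad\text{and}\qquad\frac1K\sum_{x\in S}f(\{x\}).$$

Both are monotone submodular. On feasible sets, the upper bounds follow from monotonicity and the lower bounds from subadditivity. ∎

An online algorithm with no $(1-1/e)$-regret on the first surrogate thus has no $\frac{1-1/e}{m}$-regret on the true utilities.

## 3 A tight lower bound for the offline problem

### 3.1 Hidden threads

Fix positive integers $r$ and $\lambda$, and let $\ell=r\lambda$. Declare $r$ items in each position *live*. A *group* is a set of $\ell$ positions. A *threading* of a group is a uniformly random partition of its live items into $r$ *threads*, each containing one item from every position of the group.

Our utilities start from the function that counts the live items in $S$. To *cap* a group at $s$ is to replace the contribution $|S\cap A|$ of each of its threads $A$ by $\min\{s,|S\cap A|\}$. Capping disjoint groups gives a monotone submodular function on all of $2^{\mathcal V}$. Feasible queries rarely notice the caps.

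**Lemma 2.** *Let $s=(1+\delta)\lambda$ with $0<\delta\le1$, and obtain $f$ from $f'$ by capping some further groups at $s$. Suppose that, given the groups and live items, the threadings of these groups are independent of $f'$ and of an algorithm's input and coins. If the algorithm makes at most $Q$ queries, its runs on $f$ and $f'$ differ with probability at most $QKe^{-\delta^2\lambda/3}$.*

*Proof.* Fix the run on $f'$, and label the threads of each group at random. The number of items that a feasible query has in a given thread is dominated by a $\mathrm{Binomial}(\ell,1/r)$ variable. By the Chernoff bound it exceeds $s$ with probability at most $e^{-\delta^2\lambda/3}$. There are at most $K$ threads. If no query exceeds a new cap, the runs coincide. ∎

### 3.2 The optimal distortion

**Theorem 3.** *Let $0<\varepsilon\le1/10$ and $\lambda=\lfloor\varepsilon K/(2m^2)\rfloor$. There is a distribution over monotone submodular utilities and lists of at most $K^2$ questions on which every responder succeeds with distortion $m/(1+10\varepsilon)$ and tolerance $\varepsilon/m$ with probability at most*

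$$2QK\,e^{-\varepsilon^2\lambda/3}.$$

The idea is to ask about the set $U$ of *all* items in a few positions. This set has little value, so a typical outside item must keep a marginal value of about $1/\alpha$ given $U$. But $U$ contains the beginning of a hidden thread, and the responder cannot tell which item comes next. Its answers add up to more than the thread is worth.

*Proof.* We may assume $\lambda\ge1$. Let all items be live, so that $\ell=m\lambda$, and let $s=(1+\varepsilon)\lambda$. Then $\ell\le\varepsilon K/4$ and $ms\le\varepsilon K/m$. Choose a uniformly random sequence of distinct positions $k_1,\dots,k_\ell$, and define $f$ by capping this one group at $s$. Choose one of its threads uniformly, and let $c_i$ be that thread's item in position $k_i$.

Put $U_i=\bigcup_{j<i}P_{k_j}$. In phase $i=1,\dots,\ell$, ask about $U_i$ and about $U_i+x$ for every $x\notin U_i$. This makes at most $\ell(n+1)\le K^2$ questions. Let $d_i(x)$ be the answer for $U_i+x$ minus the answer for $U_i$, clipped to $[0,1]$.

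Suppose the responder succeeds with surrogate $g$, and let $\alpha=m/(1+10\varepsilon)$. Since $0\le g(x\mid U_i)\le f(\{x\})\le1$, we have

$$|d_i(x)-g(x\mid U_i)|\le2\varepsilon/m.$$

The $m$ threads are feasible and cover $U_i$, so $g(U_i)\le ms$. Split $\mathcal V\setminus U_i$ into $m$ feasible sets, each with one item in every remaining position. Each such set $B$ has $f(B)\ge K-\ell$. By (1),

$$\sum_{x\in B}g(x\mid U_i)\ge\frac{K-\ell}{\alpha}-ms\ge\frac Km\Big[\Big(1-\frac\varepsilon4\Big)(1+10\varepsilon)-\varepsilon\Big]\ge\frac{(1+8\varepsilon)K}{m}.$$

It follows that

$$\text{the average of }d_i\text{ over }\mathcal V\setminus U_i\text{ is at least }(1+6\varepsilon)/m. \tag{2}$$

On the other hand, $c_1,\dots,c_{i-1}\in U_i$. Hence $\sum_i g(c_i\mid U_i)\le g(\{c_1,\dots,c_\ell\})\le s$, and

$$\sum_{i=1}^{\ell}d_i(c_i)\le(1+3\varepsilon)\lambda. \tag{3}$$

Now run the responder on the same questions, but with the uncapped utility $|S|$. Condition on its coins and on $c_1,\dots,c_{i-1}$. Then $d_i$ is determined and $c_i$ is uniform on $\mathcal V\setminus U_i$. Let $Y_i=d_i(c_i)$ if (2) holds in phase $i$, and let $Y_i=1$ otherwise. These variables lie in $[0,1]$ and have conditional means at least $(1+6\varepsilon)/m$. The Chernoff bound for adapted variables gives

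$$\mathbb P\Big[\sum_iY_i\le(1+3\varepsilon)\lambda\Big]\le\exp\Big(-\frac{(3\varepsilon\lambda)^2}{2(1+6\varepsilon)\lambda}\Big)\le e^{-\varepsilon^2\lambda/3}.$$

This bounds the probability that the uncapped run satisfies both (3) and, in every phase, (2). The questions do not depend on the threading, so Lemma 2 completes the proof. ∎

**Corollary 4.** *Suppose a responder succeeds with distortion $\alpha$ and tolerance $0$, with probability at least $1/2$, for every monotone submodular utility and every list of at most $K^2$ questions. If $K/(m^2\log(QK))\to\infty$, then $\alpha\ge(1-o(1))m$. For all $K,m\ge2$,*

$$\alpha=\Omega\Big(\min\Big\{m,\sqrt{K/\log(QK)}\Big\}\Big).$$

*Proof.* For the first claim, apply Theorem 3 with each fixed $\varepsilon$. For the second, take $\varepsilon=1/10$ and use only $\min\{m,\lfloor c\sqrt{K/\log(QK)}\rfloor\}$ items per position, for a small constant $c$. Make the other items worthless. If fewer than two items remain, the claim follows from $\alpha\ge1$. ∎

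## 4 A lower bound for online learning of assignments

A surrogate might be inaccurate and still useful, if doing well on it forced a learner to do well on the true utilities. The next theorem rules this out.

**Theorem 5.** *Let $0<\varepsilon\le1/10$, $\lambda=\lceil18\ln(Qn)\rceil$ and $m_*=\min\{m,\lfloor\sqrt{K/\lambda}\rfloor\}$, and suppose $m_*\ge\varepsilon^{-2}$. For every rule of cost $Q$ there is a finitely supported distribution over pairs $(f,S)$, with $f$ monotone submodular and $S$ feasible, such that*

$$\mathbb E[g_f(S)]\ge(1-8\varepsilon)\max_{C\in\mathcal P}\mathbb E[g_f(C)]\qquad\text{and}\qquad\mathbb E[f(S)]\le\frac{16}{\varepsilon^3m_*}\max_{C\in\mathcal P}\mathbb E[f(C)].$$

We start from an assignment that is best for the surrogates, discard its live items, and insert hidden threads. The threads are nearly worthless, but the surrogate must treat them as a replacement for what was discarded.

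*Proof.* Set $r=\lfloor\varepsilon^2m_*\rfloor$, $\ell=r\lambda$, $s=2\lambda$ and $u=\lfloor\varepsilon K/\ell\rfloor$. Then

$$r\ge\varepsilon^2m_*/2,\qquad r\ell\le\varepsilon^2K,\qquad\varepsilon K/2\le u\ell\le\varepsilon K.$$

A *live set* $\Lambda$ consists of $r$ of the first $m_*$ items in each position. Given $\Lambda$, choose a uniformly random sequence of $u\ell$ distinct positions and cut it into $u$ consecutive groups. Thread the groups independently, and cap them all at $s$ to obtain $f$.

*Choosing the live set.* Consider a finite game. The first player chooses a full assignment $C$ and wants to maximize $\mathbb E[g_f(C)\mid\Lambda]$. The second chooses $\Lambda$ and wants to minimize $|C\cap\Lambda|$. Draw $C$ and $\Lambda$ from a mixed Nash equilibrium, with $C$ independent of everything else. Then

$$G:=\max_{C''\in\mathcal P}\mathbb E[g_f(C'')]=\mathbb E[g_f(C)].$$

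In each position, every $\Lambda$ in the support consists of $r$ items that $C$ is least likely to use among the first $m_*$. So each $x\in\Lambda$ satisfies

$$\mathbb P[x\in C]\le\frac1{m_*-r+1}\le\frac2{m_*}. \tag{4}$$

Also $G\ge1/(Qm)$, because $m$ full assignments cover $\mathcal V$ and $g_f(\mathcal V)\ge f^*/Q\ge1/Q$.

*Choosing the assignment.* Let $Z_j$ be a uniformly random thread of group $j$, and put $Z_{<j}=\bigcup_{j'<j}Z_{j'}$ and $Z=\bigcup_jZ_j$. Let $C'$ be the part of $C$ outside the groups, and set

$$B=C'\cap\Lambda,\qquad S=(C'\setminus B)\cup Z.$$

Then $S$ is feasible and $f(S)\le us\le4K/(\varepsilon m_*)$. Choosing one of the first $m_*$ items uniformly in every position gives expected utility at least $(1-\varepsilon)Kr/m_*\ge\varepsilon^2K/4$. This proves the second inequality of the theorem.

*Removing caps.* Let $g^{(j)}$ be the rule's surrogate for the utility in which only the groups before $j$ are capped. Outputs are at most $QK$ in absolute value. So Lemma 2 gives

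$$\mathbb E\,|g_f(Y)-g^{(j)}(Y)|\le2Q^2K^2e^{-\lambda/3}\le\xi:=2(Qn)^{-4} \tag{5}$$

for any random set $Y$ that is independent of the threadings of groups $j,\dots,u$, given $\Lambda$, the groups and the earlier threadings.

The function $g^{(1)}$ depends only on $\Lambda$, and $C'$ is a uniformly random subset of $C$ of a fixed size at least $(1-\varepsilon)K$. Submodularity gives $\mathbb E[g^{(1)}(C')]\ge(1-\varepsilon)\mathbb E[g^{(1)}(C)]$. By (5),

$$\mathbb E[g_f(C')]\ge(1-\varepsilon)G-2\xi. \tag{6}$$

*The threads replace $B$.* Let $\Delta_j=\mathbb E[g_f(Z_j\mid Z_{<j})]$. Fix $j$ and $i\le\ell$, and define:

- $U_i$, the live items in the first $i-1$ positions of group $j$;
- $Y_i=Z_{<j}\cup U_i$;
- $\Lambda_i$, the live items in positions that $Y_i$ does not use;
- $c_i$, the item of $Z_j$ in the $i$th position of group $j$.

Since $B\subseteq C\cap\Lambda_i$, we have

$$g_f(B\mid Z)\le g_f(B\mid Z_{<j})\le g_f(U_i\mid Z_{<j})+\sum_{x\in C\cap\Lambda_i}g_f(x\mid Y_i). \tag{7}$$

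The $r$ threads of group $j$ cover $U_i$, and $Z_j$ is uniform among them. The first term on the right therefore has expectation at most $r\Delta_j$. By (4), the sum has expectation at most $2\varepsilon^2K\,\mathbb E[g_f(x\mid Y_i)]$, where $x$ is a fresh uniform element of $\Lambda_i$.

Given $g^{(j)}$, $\Lambda$ and $Y_i$, the item $c_i$ is also uniform on $\Lambda_i$. It is independent of the threadings, since under every threading a random thread has a uniform live item in each position. We may therefore apply (5) to $Y_i$, $Y_i+x$ and $Y_i+c_i$, and obtain

$$\mathbb E[g_f(x\mid Y_i)]\le\mathbb E[g_f(c_i\mid Y_i)]+4\xi.$$

As $c_1,\dots,c_{i-1}\in U_i$, we have $\sum_i\mathbb E[g_f(c_i\mid Y_i)]\le\Delta_j$. Averaging (7) over $i$ gives

$$\mathbb E[g_f(B\mid Z)]\le\Big(r+\frac{2\varepsilon^2K}{\ell}\Big)\Delta_j+K\xi\le\frac{3\varepsilon^2K}{\ell}\Delta_j+K\xi.$$

Now average over $j$, using $\sum_j\Delta_j\le\mathbb E[g_f(S)]$. This yields $\mathbb E[g_f(B\mid Z)]\le6\varepsilon\,\mathbb E[g_f(S)]+K\xi$.

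Finally, $g_f(C')\le g_f(S)+g_f(B\mid Z)$. Together with (6), this gives

$$(1+6\varepsilon)\,\mathbb E[g_f(S)]\ge(1-\varepsilon)G-(K+2)\xi\ge(1-2\varepsilon)G,$$

where the last step uses $G\ge1/(Qm)$ and $\varepsilon\ge1/m$. The first inequality of the theorem follows. ∎

**Corollary 6.** *Suppose $m_*\ge625$. For every rule of cost $Q$ there are arbitrarily long sequences $(f_t,S_t)$ in which the assignments $S_t$ have nonpositive $(1-1/e)$-regret on the surrogates $g_{f_t}$, and yet*

$$\sum_tf_t(S_t)\le O(1/m_*)\cdot\max_{C\in\mathcal P}\sum_tf_t(C).$$

*Proof.* Take $\varepsilon=1/25$, so that $1-8\varepsilon>1-1/e$. Approximate the distribution of Theorem 5 by the empirical distribution of a finite sequence, and repeat that sequence. ∎

When $K\ge m^2\lambda$ we have $m_*=m$. In this range, the ratio $(1-1/e)/m$ from Proposition 1 is, up to a constant factor, the best that follows from a regret bound on surrogates alone.

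## 5 A utility with no good surrogate

The utilities above have exact extensions that are hard to find. If diminishing returns are assumed only for sets that can be displayed, there may be no good extension at all.

**Theorem 7.** *For every sufficiently large $K$ there are $m\le K^{8/7}$ and a function $f:\mathcal P\to\mathbb Z_{\ge0}$ with the following properties. On the subsets of every full assignment, $f$ is the rank function of a matroid. Every surrogate for $f$ has distortion $\Omega(K^{1/7}/\log K)$.*

We use many overlapping threads of low value, each divided into blocks. The threads are arranged in families. Within a family, one block of each thread contributes to a full assignment of high value, while all the other blocks crowd into a few positions. A surrogate must give this crowded set a value, and that forces it to undervalue the assignment. A feasible set contains too little of the crowded set for the same argument to apply to $f$.

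### 5.1 The threads

It suffices to treat $K=w^7$ for a large integer $w$, since we can add worthless positions. Set

$$L=\Big\lfloor\frac{w}{100\log_2w}\Big\rfloor,\qquad R=w^2,\qquad\theta=w^3,\qquad N=w^4,\qquad D=L\theta.$$

The positions are the pairs $(a,v)\in[\theta]\times[N]$. A *row* is a pair $j=(i,a)\in[L]\times[\theta]$, and we call $i$ its *owner*. The items in position $(a,v)$ are the triples $((i,a),v,y)$ with $i\in[L]$ and $y\in[K]$. Thus $m=LK$.

We will choose maps $h_{ij}:[N]\to[\theta]$, one for each $i\in[L]$ and each row $j$, and a map $H$ with values in $[K]$. A *point* $z\in[N]^L$ has, in each row $j=(i,a)$, a *name* and an *item*:

$$\hat e_j(z)=\big(j,z_i,h_{1j}(z_1),\dots,h_{Lj}(z_L)\big),\qquad e_j(z)=\big(j,z_i,H(\hat e_j(z))\big).$$

The map $H$ serves only to keep $m$ polynomial. The *thread* $A_z$ consists of the $D$ items $e_j(z)$. Its *block* $A_{z,i}$ consists of the $\theta$ items in rows owned by $i$.

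For a set $J$ of points, let $\hat A(J)$ be the set of their names and $A(J)$ the set of their items. A *line in direction $i$* is a set of $N$ points that agree outside coordinate $i$. We call $J$ *sparse* if $|J|\le N$ and $J$ has at most $R$ points on every line.

**Lemma 8.** *For large $w$, the maps can be chosen so that the following hold.*

*(a) For all $i$ and $v\ne v'$, at most $2L$ rows $j$ have $h_{ij}(v)=h_{ij}(v')$.*

*(b) Every $h_{ij}$ maps $\Gamma=\{1,\dots,\lfloor N/L\rfloor\}$ onto $[\theta]$.*

*(c) Let $i\ne i'$, and let $W\subseteq[N]\times[N]$ be a nonempty bipartite graph with at most $N$ edges and maximum degree at most $R$. Call row $j$ bad for an edge $(v,v')$ if some $(x,x')\in W$ with $x\ne v$ and $x'\ne v'$ has $h_{ij}(x)=h_{ij}(v)$ and $h_{i'j}(x')=h_{i'j}(v')$. Then some edge of $W$ has at most $4LR$ bad rows.*

*(d) If $|J|\le N$, then $|\hat A(J)|-|A(J)|\le w|J|/10$.*

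Random maps have these properties, as we verify in Appendix A. They imply that the threads of a sparse set overlap little.

**Lemma 9.** *For every sparse $J$ and every line $\Phi$,*

$$|A(J)|\ge(D-\theta)|J|\qquad\text{and}\qquad|A(J\cap\Phi)\cap A(J\setminus\Phi)|\le\theta R/2.$$

*Proof.* We first claim that if $|J|\ge2$, there is a nonempty $J'\subseteq J$ with $|J'|\le|J|/2$ in which every point has at most $14LR$ names in $\hat A(J\setminus J')$.

If $J$ lies on a line, then $|J|\le R$, and by (a) any single point will do. Otherwise two coordinates $i\ne i'$ are nonconstant on $J$. Project $J$ to the bipartite graph $W=\{(z_i,z_{i'}):z\in J\}$. Call a vertex *heavy* if its degree exceeds $R$, and *light* otherwise. Since $N=R^2$, each side has fewer than $R$ heavy vertices. Let $W_0$ be the set of edges with two light endpoints.

We form disjoint *cells* of $J$ of two kinds:

- for each edge of $W_0$, the points that project to it;
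- for each heavy vertex, the points that project to an edge joining it to a light vertex.

Every cell is nonempty, because every heavy vertex has a light neighbor.

Let $z$ lie in a cell and let $z'\in J$ lie outside that cell. If the edge of $z'$ is not in $W_0$, it has a heavy endpoint that is not an endpoint of the edge of $z$. By (a), all such $z'$ together share at most $2R\cdot2L=4LR$ names with $z$. It remains to count the names shared with points that project to $W_0$.

Suppose $|W_0|\le1$. These points account for at most $2L$ further names. There are at least two cells, since otherwise all edges of $W$ would share a vertex and one of the two coordinates would be constant. Take the smaller of two cells as $J'$.

Suppose $|W_0|\ge2$. Apply (c) to $W_0$ to get an edge $e_1$, and to $W_0\setminus\{e_1\}$ to get an edge $e_2$. Let $z$ project to either edge. Its bad rows account for at most $4LR$ names. The edges that share an endpoint with it number at most $2R$, and account for at most another $4LR$ by (a). In the case of $e_2$, the removed edge $e_1$ adds at most $2L$. The total is at most $12LR+2L\le14LR$, so the smaller of these two cells serves as $J'$. This proves the claim.

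Subsets of sparse sets are sparse. Applying the claim at most $\log_2N$ times, we find a point $z\in J$ with at most $14LR\log_2N\le0.56\,\theta$ names in $\hat A(J\setminus\{z\})$. Removing $z$ and using induction gives $|\hat A(J)|\ge(D-0.56\,\theta)|J|$. With (d), this proves the first inequality.

For the second, a point outside $\Phi$ differs from the points of $\Phi$ in some coordinate that is constant on $\Phi$. So (a) gives $|\hat A(J\cap\Phi)\cap\hat A(J\setminus\Phi)|\le2LN$. By inclusion–exclusion, passing from names to items enlarges this intersection by at most $|\hat A(J)|-|A(J)|\le wN/10$. The sum is at most $wN/2=\theta R/2$. ∎

### 5.2 The utility

For feasible $S$, define

$$\varphi(S,J)=|S\cup A(J)|-(D-4\theta)|J|,\qquad f(S)=\min_{J\text{ sparse}}\varphi(S,J).$$

The expression $\varphi$ is the overlap-corrected bound behind the matroids of Balcan and Harvey (2018). Sparse sets are not closed under union, so submodularity of $f$ is not automatic. It holds because a feasible set can use only half of the allowance on each line.

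**Lemma 10.** *On the subsets of every full assignment, $f$ is a matroid rank function.*

*Proof.* By Lemma 9, every sparse $J$ satisfies

$$\varphi(S,J)\ge|S\setminus A(J)|+3\theta|J|. \tag{8}$$

Hence $f(\emptyset)=0$. Adding an item to $S$ increases each $\varphi(S,J)$ by $0$ or $1$, and so does the same to $f$. It remains to prove submodularity.

Let $J$ attain the minimum for a feasible $S$. Since $\varphi(S,J)\le\varphi(S,\emptyset)\le K=\theta N$, inequality (8) gives $|J|\le N/3$.

Let $\Phi$ be a line in direction $i$, and let $\rho=|J\cap\Phi|$. Because $\varphi(S,J)\le\varphi(S,J\setminus\Phi)$, at most $(D-4\theta)\rho$ items of $A(J\cap\Phi)$ lie outside $S\cup A(J\setminus\Phi)$. By Lemma 9, at least $3\theta\rho$ therefore lie inside it. We count these items as follows.

- At most $\theta\rho$ are in rows owned by $i$.
- The others occupy at most $L\theta$ positions, so at most $L\theta$ of them belong to the feasible set $S$.
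- At most $\theta R/2$ belong to $A(J\setminus\Phi)$, by Lemma 9.

Thus $2\rho\le L+R/2$, and so $\rho\le R/2$.

Now suppose $S\cup S'$ is feasible, and let $J$ and $J'$ be minimizers for $S$ and $S'$. The bounds just proved show that $J\cup J'$ is sparse. So is $J\cap J'$. The sets $S\cup A(J)$ and $S'\cup A(J')$ have union $S\cup S'\cup A(J\cup J')$, and their intersection contains $(S\cap S')\cup A(J\cap J')$. Consequently

$$f(S)+f(S')\ge\varphi(S\cup S',J\cup J')+\varphi(S\cap S',J\cap J')\ge f(S\cup S')+f(S\cap S').\qquad∎$$

### 5.3 Bounding the distortion

*Proof of Theorem 7.* For a line $\Phi$ in direction $i$, define

$$B_\Phi=\bigcup_{z\in\Phi}A_{z,i},\qquad X_\Phi=\bigcup_{z\in\Phi}(A_z\setminus A_{z,i}).$$

The set $B_\Phi$ is a full assignment. It uses only rows owned by $i$, so it meets every thread in at most $\theta$ items. By (8), $f(B_\Phi)=K$.

Let $g$ be a surrogate with $g\le f$ on $\mathcal P$. Taking $J=\{z\}$ shows that every feasible subset of $A_z$ has value at most $4\theta$. Each block is feasible and has value at most $\theta$. A union of blocks of $A_z$ becomes feasible after we delete one block for each pair of equal coordinates involved. Its $g$-value is therefore at most $4\theta$, plus $\theta$ for each such pair.

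Choose $i$ and $z$ uniformly, and let $\Phi$ be the line through $z$ in direction $i$. The expected number of pairs of equal coordinates is at most $L^2/N\le1$. Hence $\mathbb E[g(A_z)]\le5\theta$.

In a row $j$ not owned by $i$, the item of $z'\in\Phi$ depends on $z'$ only through $h_{ij}(z'_i)$. By Lemma 8(b), $X_\Phi$ is already covered by the sets $A_{z'}\setminus A_{z',i}$ with $z'_i\in\Gamma$. The positions of these sets depend only on the coordinates fixed by $\Phi$, so each has expected $g$-value at most $5\theta$. Thus

$$\mathbb E[g(X_\Phi)]\le5\theta N/L.$$

By (1) and submodularity,

$$g(B_\Phi)\le g(X_\Phi)+\sum_{z'\in\Phi}g(A_{z',i}\mid A_{z'}\setminus A_{z',i}).$$

Submodularity also gives $\sum_{i=1}^Lg(A_{z,i}\mid A_z\setminus A_{z,i})\le g(A_z)$ for every $z$. Taking expectations,

$$\mathbb E[g(B_\Phi)]\le\frac{5\theta N}{L}+\frac NL\,\mathbb E[g(A_z)]\le\frac{10K}{L}.$$

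Since every $B_\Phi$ has utility $K$, the distortion is at least $L/10=\Omega(K^{1/7}/\log K)$. ∎

## 6 Related Work

The closest results concern exact extension. Singh, Guillory and Bilmes (2012) showed that extending a bisubmodular function to overlapping pairs can destroy monotonicity or nonnegativity. Chaudhury et al. (2026, Appendix B) give a monotone $2$-submodular function with no monotone submodular extension. Fritz and Chaves (2013) study the extension of partial polymatroids in connection with entropic Bell inequalities. An example of fixed size forces only constant distortion, by Proposition 1. The hardness of $k$-submodular maximization (Iwata, Tanigawa and Yoshida, 2016) also implies only a constant bound, approaching $2(1-1/e)$, for efficiently computable surrogates of locally submodular functions. We know of no earlier unbounded lower bound for either the query problem or the existence problem.

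Hiding a random set of low rank, as in Lemma 2, is an idea of Svitkina and Fleischer (2011) and Goemans et al. (2009). They bound the accuracy of a sketch that must be built before the questions arrive. A responder may query after each question, and could answer exactly if infeasible queries were allowed, so those bounds do not apply to it.

Badanidiyuru et al. (2012) show that XOS functions can be far from submodular. Theorem 7 gives a polynomial gap for functions that are submodular within every assignment. Its rank formula and its use of expansion come from Balcan and Harvey (2018). What we add is a family whose expansion fails along lines, where feasible sets cannot exploit the failure.

Feasible queries do suffice for optimization at ratio $1-1/e$. This holds for assignments (Golovin, Krause and Streeter, 2014), for matroids offline (Filmus and Ward, 2014), and for matroids with bandit feedback (Wan and Zhang, 2026; Quinn, 2026). Our bounds therefore measure the cost of passing through a submodular surrogate. Zhang et al. (2019) found a different obstacle to general reductions: no oblivious rounding to feasible sets is unbiased for every submodular function.

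## 7 Conclusions

We have shown that the values of infeasible assignments cannot be filled in submodularly at small cost. With enough positions, the best distortion obtainable from feasible queries is $(1-o(1))m$, and the best ratio that a surrogate's regret bound can certify is $\Theta(1/m)$. For locally submodular utilities, a polynomial loss remains even with unlimited queries.

These results concern submodular surrogates. They do not exclude non-submodular answers paired with an analysis of one particular algorithm. Two quantitative questions also remain open. When $m$ is much larger than $\sqrt K$, our bounds on the distortion from $Q$ queries are $\Omega(\sqrt{K/\log(QK)})$ and $\min\{m,K\}$. We also do not know the best exponent in Theorem 7.

## Appendix A: Proofs

*Proof of Lemma 8.* Choose all values of all maps independently and uniformly. We show that the four properties hold together with probability $1-o(1)$ as $w\to\infty$.

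We use one standard estimate. Suppose that events in a sequence have conditional probabilities, given the past, at most the fixed numbers $p_1,p_2,\dots$. If $X$ counts the events that occur, then $\mathbb E[2^X]\le\prod_i(1+p_i)$, and so

$$\mathbb P[X\ge b]\le2^{-b}\exp\Big(\sum_ip_i\Big). \tag{9}$$

*(a)* The number of agreeing rows is binomial with mean $D/\theta=L$. By Chernoff and union bounds, the failure probability is at most $LN^2e^{-L/3}=o(1)$.

*(b)* We have $|\Gamma|/\theta\ge99\log_2w$. The failure probability is at most $LD\theta\,e^{-|\Gamma|/\theta}=o(1)$.

*(c)* Fix $i\ne i'$. Condition on the maps $h_{i'j}$, and assume that they satisfy (a). Suppose $W$ violates (c) and has $p$ nonisolated left vertices. For each such vertex $v$, select its edge $(v,v')$ with the smallest right endpoint. For each bad row of that edge, fix a witnessing edge $(x,x')$.

In a uniformly random ordering of the left vertices, $x$ precedes $v$ with probability $1/2$. So in some ordering, at least $2LRp$ pairs $(v,j)$ have a witness whose left endpoint precedes $v$.

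Now fix a graph $W$ and an ordering, and reveal the values $h_{ij}(v)$ in that order. Let $b_{vj}$ count the edges $(x,x')$ with $x'\ne v'$ and $h_{i'j}(x')=h_{i'j}(v')$. The conditional probability that $(v,j)$ has an earlier witness is at most $b_{vj}/\theta$. By (a), $\sum_jb_{vj}\le2LN$ for every $v$. Since $N/\theta=w$, inequality (9) bounds the probability of at least $2LRp$ such pairs by $(e^{2Lw}2^{-2LR})^p$.

There are at most $N^{(R+1)p}$ ordered graphs with $p$ nonisolated left vertices, since each left vertex and its neighborhood can be specified by $R+1$ elements of $[N]$. The probability that (a) holds and (c) fails is therefore at most

$$L^2\sum_{p\ge1}\big(N^{R+1}e^{2Lw}2^{-2LR}\big)^p=o(1),$$

because $R=w^2$ and $L/\log N\to\infty$.

*(d)* Condition on all the $h_{ij}$, and fix $J$ with $|J|=p\le N$. Reveal $H$ on the names in $\hat A(J)$ one at a time. There are at most $Dp$ names, and at most $p$ in each row. Each therefore repeats an earlier item with conditional probability at most $p/K$. These bounds sum to at most $Dp^2/K\le Lp$.

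The number of repeats is $|\hat A(J)|-|A(J)|$. By (9) and a union bound over $J$, the failure probability is at most

$$\sum_{p\ge1}\big(N^Le^L2^{-w/10}\big)^p=o(1),$$

because $N^L\le2^{w/25}$ and $L=o(w)$. ∎
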